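# A Short Convergence and Complexity Proof for the Proximal-Sinkhorn-Newton Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic optimal transport can be solved by Sinkhorn scaling followed by sparse Newton steps, but the existing analysis of this combination is long. We give a short, self-contained proof of the convergence and complexity theorem for the Proximal-Sinkhorn-Newton method. First, one inequality between a plan and the product of its marginals bounds the length of the Sinkhorn stage. Next, the ratio of the marginal error to the smallest Hessian eigenvalue is shown to square at each Newton step. Finally, global convergence follows from compactness, because the line search has a smallest step size. The proof needs no eigenvalue estimate over a sublevel set and invokes no earlier convergence theorem.

**Keywords:** Optimal transport, Sinkhorn scaling, Sparse Newton method, Complexity.

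## 1 Introduction

Optimal transport (OT) asks for the cheapest coupling of two distributions. We consider its entropic version

$$P_\beta=\arg\min_{P\in\mathbb U}\ C\cdot P+\frac1\beta\sum_{i,j}P_{ij}\log P_{ij},\qquad \mathbb U=\{P\in\mathbb R_+^{n\times n}:P\mathbf 1=a,\ P^\top\mathbf 1=b\},\tag{1}$$

where $a,b$ are positive probability vectors, $n\ge2$, $C$ is a real cost matrix and $\beta>0$. The Sinkhorn algorithm (Sinkhorn, 1964; Cuturi, 2013) works with positive diagonal scalings of the kernel $K_{ij}=e^{-\beta C_{ij}}$. One iteration rescales the rows to have sums $a$, then the columns to have sums $b$.

The Proximal-Sinkhorn-Newton (PSN) method (Anonymous, 2026) combines this iteration with a proximal warm start and sparse Newton steps. The main result of that work, which we call the PSN paper, is its Theorem 5. Like our analysis, it treats square problems. It makes two assertions.

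**Global convergence.** PSN converges on every instance. The original proof bounds the entries of the plan over a whole sublevel set, rewrites Sinkhorn updates as preconditioned gradient steps, and applies Zoutendijk's theorem. Tang & Qiu (2024), Wang & Qiu (2025) and Pan et al. (2026) prove convergence of related sparse methods. Those methods shift the Hessian rather than fall back on Sinkhorn scaling.

**Computational complexity.** Sinkhorn scaling reaches the region of fast Newton convergence in an explicit number of iterations, after which the cost is doubly logarithmic in the tolerance. Newton refinement goes back to Brauer et al. (2017) and, with sparsification, to Tang et al. (2024). The PSN paper derives a convergence radius from a Lipschitz constant of the Hessian, and takes the Sinkhorn count from Luo et al. (2023).

Both arguments control the Hessian on an entire region, which suggests a question:

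> Can the theorem be proved from estimates at the current iterate alone?

It can. Put

$$\Delta_C=\max_{i,j,k,l}(C_{ij}+C_{kl}-C_{il}-C_{kj}),\qquad \theta=e^{-\beta\Delta_C}.$$

Then $0\le\Delta_C\le4\|C\|_\infty$, where $\|C\|_\infty=\max_{i,j}|C_{ij}|$. Our starting point is the following inequality.

**Lemma 1 (Product Lower Bound).** *Let $P$ be a positive diagonal scaling of $K$ with total mass one, row sums $r$ and column sums $c$. Then $P_{ij}\ge\theta r_ic_j$ for all $i,j$.*

The simplification has three parts:

- **One inequality for the Sinkhorn stage.** Lemma 1 gives both the iteration count and the Hessian bound needed at the switch to Newton's method.
- **One scalar recursion for the Newton stage.** We follow a computable ratio $q$ and show that $q^+\le\frac56q^2$. The minimizer does not enter the argument.
- **Global convergence from descent alone.** Neither a curvature condition nor an angle estimate is required.

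The underlying techniques are known, and we credit them where they are used. Our contribution is the resulting proof, which is given in full in Appendices A–C.

## 2 Proximal Point and Sinkhorn Iterates for Entropic Optimal Transport

Each positive diagonal scaling of $K$ can be written uniquely as

$$P_{ij}(z)=e^{\beta(x_i+y_j-C_{ij})-1},\qquad z=(x,\tilde y)\in\mathbb R^{2n-1},\quad y_n=0.$$

A tilde on a vector or matrix removes its last entry or column. The dual objective, its gradient and the marginal error are

$$f(z)=\frac1\beta\sum_{i,j}P_{ij}-a\cdot x-b\cdot y,\qquad g=(P\mathbf 1-a,\ \tilde P^\top\mathbf 1-\tilde b),\qquad \rho=\|g\|.$$

Unmarked norms are Euclidean or spectral.

### 2.1 The proximal warm start

The warm start begins with a constant positive matrix. It then repeats the following $\ell$ times: multiply entrywise by $e^{-\beta C_{ij}/\ell}$, and rescale the rows and columns. These multiplications commute, so the output is $P(z_0)$ for some $z_0$ (see also Shen & Zhu, 2026). For $Q\in\mathbb U$ and $P=P(z)$, substitution gives

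$$\sum_{i,j}\Big(Q_{ij}\log\frac{Q_{ij}}{P_{ij}}-Q_{ij}+P_{ij}\Big)=\beta\,C\cdot Q+\sum_{i,j}Q_{ij}\log Q_{ij}+\beta f(z).$$

The Kullback–Leibler projection of every $P(z)$ onto $\mathbb U$ is therefore $P_\beta$. This proves the inexact-to-exact theorem (Theorem 1) of the PSN paper. In particular, if $g(z)=0$, then $P(z)\in\mathbb U$ and hence $P(z)=P_\beta$.

### 2.2 Sinkhorn scaling

The two halves of a Sinkhorn iteration minimize $f$ exactly over $x$ and over $y$. We restore $y_n=0$ by a shift $(x+t\mathbf 1,y-t\mathbf 1)$, which changes neither $P$ nor $f$.

**Lemma 2 (Sinkhorn Stage).** *From any starting point, the error after $k\ge1$ Sinkhorn iterations satisfies $\rho_k\le2(1-\theta)^{2k-1}$. If $0<\varepsilon\le\theta$, then $\rho_k\le\varepsilon$ for all $k\ge1+\beta\Delta_C/\varepsilon$.*

Proving geometric convergence through cross ratios goes back to Fienberg (1970). We use Doeblin's minorization argument for Markov chains; Akyildiz et al. (2025) apply such arguments to Sinkhorn iterations in much greater generality. The point here is that the switching tolerance of the PSN paper is always below $\theta$, so this elementary bound already gives the required count.

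## 3 Dynamic Newton Method for Entropic Optimal Transport

### 3.1 Sparsification and local convergence

The Hessian of $f$ is

$$H=\beta\begin{bmatrix}\operatorname{diag}(P\mathbf 1)&\tilde P\\ \tilde P^\top&\operatorname{diag}(\tilde P^\top\mathbf 1)\end{bmatrix}.$$

The truncated Hessian $\hat H$ keeps the diagonal blocks and deletes the entries with $P_{ij}<\rho$ from the other two. The Newton direction is $d=-\hat H^{-1}g$. Write

$$G_n=\sqrt{n(n-1)},\qquad \kappa_n=n-G_n\in(\tfrac12,1),\qquad N=G_n+\sqrt2\ge\max(n,2\sqrt2).$$

**Lemma 3 (Truncated Hessian Bounds).** *At every $z$,*

$$H\succeq\beta\kappa_n\big(\min_{i,j}P_{ij}\big)I,\qquad \hat H\succeq\tfrac12H,\qquad \|H-\hat H\|\le\beta G_n\rho.$$

Let $\lambda(z)>0$ be the smallest eigenvalue of $H(z)$, and define

$$q(z)=\frac{4N\beta\,\rho(z)}{\lambda(z)}.$$

**Theorem 1 (Local Quadratic Convergence).** *If $q(z_0)\le1$, then the iterates $z_{k+1}=z_k+d_k$ satisfy*

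$$q_{k+1}\le\tfrac56q_k^2,\qquad \rho_k\le(\tfrac56)^{2^k-1}\rho_0.$$

Normalizing the residual by the current curvature follows Bach (2010, Proposition 2), who treats exact Newton steps for quasi-self-concordant functions. Matrix scaling is known to belong to this class (Doikov, 2023). The inequality $\hat H\succeq H/2$ lets us carry the idea over to truncated steps.

### 3.2 Dynamic Newton method

The dynamic method tries step sizes $\alpha\in\{1,\frac12,\dots,\frac1{16}\}$. An accepted step satisfies a curvature condition and the Armijo condition

$$f(z+\alpha d)\le f(z)+c_1\alpha\,g\cdot d,\tag{2}$$

where $c_1>0$ is fixed. If no step is accepted, the method performs one or more Sinkhorn iterations.

**Theorem 2 (Global Convergence).** *The function $f$ has a unique minimizer $z^*$. Suppose that each $z_{k+1}$ is obtained from $z_k$ either by one or more Sinkhorn iterations, or by a Newton step with $\alpha\ge\frac1{16}$ satisfying (2). Then $z_k\to z^*$ from every $z_0$.*

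The proof is a compactness argument in the manner of Zangwill (1969).

## 4 Proximal-Sinkhorn-Newton Method

PSN runs the warm start and then, depending on the sparsity of $\hat H$, either the dynamic Newton method or Sinkhorn scaling. It stops once the error meets a tolerance $\rho_{th}$.

The complexity assertion concerns the *conservative Sinkhorn–Newton procedure*. It performs Sinkhorn iterations, at least one, until $\rho\le\tilde\lambda\delta$, and then takes unit Newton steps. To define the constants, put

$$s=\max(a_{\max},b_{\max}),\qquad p=\theta\,a_{\min}b_{\min},$$

and fix any $p^{\mathcal L}\in(0,p]$. The constant of this name in the PSN paper is defined as $p$ times a factor in $(0,1]$, so it is one admissible choice. The radius is

$$\delta=\frac{e^{-1/e}}{6\beta}\cdot\frac{\kappa_n\,p^{\mathcal L}}{\sqrt2\,n(\theta a_{\max}b_{\max}+1-\theta)+sG_n}.\tag{3}$$

This is equation (200) of that paper; its equation (19) omits the parentheses around $n-G_n$. We allow both meanings that $\tilde\lambda$ has there:

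- **(i)** any positive lower bound on the eigenvalues of $H$ at the Sinkhorn iterates;
- **(ii)** the explicit value $\beta p^{\mathcal L}/2$, which we do not assume to be such a bound.

We also keep the original cost model. A Sinkhorn iteration costs $\mathcal O(n^2)$. A Newton system is treated as solved exactly by $k_{CG}$ preconditioned conjugate gradient iterations. A Newton step then costs $\mathcal O((1+\tau_{avg}+k_{CG}\tau_{avg})n^2)$ on average, where $\tau_{avg}$ is the average density of $\hat H$. Throughout, $\ln\ln t$ stands for $\ln\ln\max(t,e^e)$.

**Theorem 3 (Global Convergence and Newton-Refinement Complexity).** *PSN converges globally to $P_\beta$. From any starting point, the conservative procedure reaches $\rho<\rho_{th}$ at total cost*

$$\mathcal O\left(n^2\left[\frac{\beta\|C\|_\infty}{\tilde\lambda\delta}+(1+\tau_{avg}+k_{CG}\tau_{avg})\ln\ln\frac{\tilde\lambda\delta}{\rho_{th}}\right]\right),\tag{4}$$

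*with an absolute implied constant. Whenever $\delta\le\max(1,X)$, the argument of $\ln\ln$ may be replaced by*

$$X=\frac{2\beta e^{\sqrt2\delta\beta}s}{\rho_{th}}.$$

**Remark 1.** With $X$ in place, (4) is the bound in Theorem 5 of the PSN paper. The condition $\delta\le\max(1,X)$ holds for every tolerance if $\beta\ge1/(8n)$, by (8) below, and for all sufficiently small tolerances otherwise. The original asymptotic statement is therefore recovered for every instance. We prefer (4) because it is invariant under $(\beta,C)\mapsto(\beta/L,LC)$. This substitution leaves the plans unchanged but divides $X$ by $L$.

**Remark 2.** One could instead switch on first entering the ball $\|z-z^*\|\le\delta$, or keep the line search active during refinement. Appendix D treats these variants and recovers the convergence radius $\delta$. Theorem 3 does not depend on it.

## 5 Comparison with the Original Proof

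The original proof, the only earlier one we know, runs through equations (50)–(246) of the PSN paper. Table 1 shows what replaces each part.

*Table 1: The two proofs. Numbers in the middle column refer to the PSN paper.*

| Task | Original proof | This proof |
|---|---|---|
| Bound the plan entries | Auxiliary minimization over vertices (Lemma 3) | Sum one cross-ratio inequality |
| Control the Hessian | Lambert $W$ bounds on a sublevel set, then three spectral estimates (Lemmas 4–6, Theorem 2) | Pointwise bounds, with a numerical value needed only at the switch |
| Newton stage | Hessian Lipschitz constant and a cited Newton estimate (Lemma 7, Theorem 3) | The recursion $q^+\le\frac56q^2$ |
| Global convergence | Wolfe conditions for Sinkhorn, angle bounds, Zoutendijk's theorem (Lemmas 8–9, Theorem 4) | One continuous lower bound on the decrease |
| Sinkhorn stage | Cited from Luo et al. (2023) | Proved from the cross-ratio inequality |

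## 6 Conclusion

The convergence and complexity theorem for PSN follows from a product lower bound, a Taylor expansion of the exponential, and compactness. As in the original theorem, the operation count applies to the conservative procedure and treats $k_{CG}$ and $\tau_{avg}$ as parameters. Bounding these two quantities in terms of the data is a separate problem.

## A Proofs for Sinkhorn Scaling

**Proof of Lemma 1.** The scaling factors cancel in a cross ratio, so $P_{ij}P_{kl}\ge\theta P_{il}P_{kj}$. Sum over $k$ and $l$. ∎

**Proof of Lemma 2.** Let $E=\|r-a\|_1+\|c-b\|_1$, so that $\rho\le E$. After the first row update, $E\le2$ and all subsequent plans have mass one.

Suppose that $c=b$, and let $c'$ be the column sums after the next row update. Since $\sum_i(a_i-r_i)=0$,

$$c'_j-b_j=\sum_i(a_i-r_i)\frac{P_{ij}}{r_i}=\sum_i(a_i-r_i)\Big[\frac{P_{ij}}{r_i}-\theta b_j\Big].$$

The brackets are nonnegative by Lemma 1, and they sum over $j$ to $1-\theta$. Hence the update multiplies $E$ by at most $1-\theta$. The same holds for column updates by symmetry, which proves the first claim.

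For the second, put $t=\theta\beta\Delta_C/\varepsilon$. Then $\theta(k-1)\ge t\ge\beta\Delta_C$, and in particular $e^{-t}\le\theta$. Using $1-\theta\le\beta\Delta_C$ for one factor and $1-\theta\le e^{-\theta}$ for the others,

$$\rho_k\le2\beta\Delta_C\,e^{-2t}\le2\beta\Delta_C\,\theta e^{-t}=2\varepsilon\,te^{-t}\le\varepsilon.\qquad∎$$

## B Proofs for Local Quadratic Convergence

**Proof of Lemma 3.** We use the same quadratic form as the PSN paper. For $w=(u,\tilde v)$ and $v_n=0$,

$$w^\top Hw=\beta\sum_{i,j}P_{ij}(u_i+v_j)^2.\tag{5}$$

The first bound follows because, by Cauchy–Schwarz,

$$\sum_{i,j}(u_i+v_j)^2=n\|w\|^2+2(\mathbf 1\cdot u)(\mathbf 1\cdot\tilde v)\ge n\|w\|^2-2G_n\|u\|\|\tilde v\|\ge\kappa_n\|w\|^2.$$

Deleting an entry replaces $(u_i+v_j)^2$ in (5) by $u_i^2+v_j^2\ge\frac12(u_i+v_j)^2$. This gives the second bound. Finally, $\|H-\hat H\|$ is $\beta$ times the spectral norm of the deleted part of $\tilde P$, whose Frobenius norm is at most $G_n\rho$. ∎

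**Proof of Theorem 1.** Consider one step $d=(u,\tilde v)$ from a point with $q\le1$, and mark the new quantities by $+$. With $v_n=0$ and $t_{ij}=\beta(u_i+v_j)$, we have $P^+_{ij}=P_{ij}e^{t_{ij}}$. Since $\hat H\succeq H/2$,

$$\beta\|d\|\le\frac{2\beta\rho}{\lambda}=\frac q{2N},\qquad |t_{ij}|\le\sqrt2\,\beta\|d\|\le\frac q4.\tag{6}$$

By (5), it follows that $\lambda^+\ge e^{-1/4}\lambda$.

Let $R_{ij}=P_{ij}(e^{t_{ij}}-1-t_{ij})\ge0$. Taylor's theorem, (5) and $H\preceq2\hat H$ give

$$\sum_{i,j}R_{ij}\le\tfrac12e^{q/4}\beta\,d^\top Hd\le e^{1/4}\beta\,d^\top\hat Hd\le e^{1/4}\beta\rho\|d\|.\tag{7}$$

Now take row and column sums in $P^+_{ij}=P_{ij}+P_{ij}t_{ij}+R_{ij}$. Since $g=-\hat Hd$, this gives

$$g^+=(H-\hat H)d+(R\mathbf 1,\ \tilde R^\top\mathbf 1).$$

The last vector has norm at most $\sqrt2\sum R_{ij}$. By Lemma 3, (7) and (6),

$$\rho^+\le(G_n+\sqrt2e^{1/4})\,\beta\rho\|d\|\le\tfrac12e^{1/4}q\rho.$$

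As $\frac12e^{1/2}<\frac56$, we obtain $q^+\le\frac56q^2$ and $\rho^+\le\frac56q\rho$. Induction gives $\frac56q_k\le(\frac56)^{2^k}$, and multiplying these factors bounds $\rho_k/\rho_0$ as claimed. ∎

## C Proofs for Global Convergence and Complexity

**Proof of Theorem 2.** As observed in the PSN paper,

$$f(z)=\sum_{i,j}\big[P_{ij}/\beta-a_ib_j(x_i+y_j)\big].$$

Each summand is a function of $x_i+y_j$ that is bounded below and tends to $+\infty$ in both directions. On a sublevel set, all the sums $x_i+y_j$ are therefore bounded, and so is $z$ because $y_n=0$. Thus sublevel sets are compact. Since $H\succ0$, there is a unique minimizer $z^*$, and it is the only zero of $g$.

Let $S$ be the continuous map that performs one Sinkhorn iteration. It never increases $f$. If $z\ne z^*$, then $f(Sz)<f(z)$: either the row update lowers $f$, or it does nothing and the column update lowers $f$.

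An accepted Newton step lowers $f$ by at least $\frac{c_1}{16}g^\top\hat H^{-1}g$. Moreover $g^\top\hat H^{-1}g\ge\rho^2/\operatorname{tr}H$, because $\hat H\succ0$ and $\operatorname{tr}\hat H=\operatorname{tr}H$. Every step from $z$ therefore lowers $f$ by at least

$$\psi(z)=\min\Big\{f(z)-f(Sz),\ \frac{c_1\rho(z)^2}{16\operatorname{tr}H(z)}\Big\}.$$

This function is continuous, nonnegative, and zero only at $z^*$. Since $f$ is bounded below, $\psi(z_k)\to0$. The sequence lies in a compact set and has no limit point other than $z^*$, so it converges to $z^*$. ∎

**Proof of Theorem 3.** By Section 2.1, the warm start produces some $P(z_0)$, and $P(z^*)=P_\beta$. Theorem 2 covers both branches of PSN, which proves global convergence.

*The constants.* We have $\theta a_{\max}b_{\max}+1-\theta\ge a_{\max}b_{\max}\ge s/n$. The second denominator in (3) is thus at least $sN$. Since $e^{-1/e}/6<0.116$ and $p\le\theta s$,

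$$\beta\delta\le0.116\,\frac{\kappa_np}{sN}\le\frac{\theta}{8N}.\tag{8}$$

Also $\tilde\lambda\le\beta s$. This is clear in case (ii). In case (i) it holds because $\beta b_1$ is a diagonal entry of $H$ after any Sinkhorn iteration. Hence $\tilde\lambda\delta\le\theta$.

*Stage 1: Sinkhorn.* By Lemma 2, at most $2+4\beta\|C\|_\infty/(\tilde\lambda\delta)$ iterations produce a point $z$ with $\rho(z)\le\tilde\lambda\delta$.

*The switch.* We claim that $\lambda(z)\ge\tilde\lambda/2$. In case (i) this holds by definition. In case (ii), (8) gives $\rho(z)\le p/2\le a_{\min}/2$. So $P(z)$ has row sums at least $a_{\min}/2$ and column sums $b$. Lemma 1 gives $P_{ij}\ge p/2$, and Lemma 3 gives $\lambda(z)\ge\beta p/4\ge\tilde\lambda/2$. In both cases,

$$q(z)\le8N\beta\delta\le1.$$

*Stage 2: Newton.* By Theorem 1, the error after $k$ Newton steps is at most $(\frac56)^{2^k-1}\tilde\lambda\delta$. It falls below $\rho_{th}$ after $\mathcal O(\ln\ln(\tilde\lambda\delta/\rho_{th}))$ steps. Adding the costs of the two stages gives (4).

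Finally, $\tilde\lambda\le\beta s$ implies $\tilde\lambda\delta/\rho_{th}\le\delta X$. If $\delta\le\max(1,X)$, then $\delta X\le\max(X,X^2)$, so $\ln\ln(\delta X)\le2\ln\ln X$. ∎

## D Discussion of the Switching Rule and the Line Search

**Switching on the ball of radius $\delta$.** Lemmas 1 and 3, together with $(u_i+v_j)^2\le2u_i^2+2v_j^2$ in (5), give

$$\beta\kappa_np\,I\preceq H(z^*)\preceq2\beta s\,I.$$

Put $\eta=\sqrt2\beta\delta$. By (8) and $p/s\le\frac12$, we have $\eta\le0.03$. On the ball $\|z-z^*\|\le\delta$, each entry of $P$ is within a factor $e^{\eta}$ of its value at $z^*$, and so is the form (5). Integrating $H$ from $z^*$ to $z$ and using (8), we obtain

$$\rho(z)\le2\beta se^\eta\|z-z^*\|,\qquad q(z)\le8e^{2\eta}\frac{sN\beta}{\kappa_np}\|z-z^*\|\le\frac{\|z-z^*\|}{\delta}.\tag{9}$$

Thus Theorem 1 applies from every point of the ball.

Conversely, suppose that $q(z)\le1$. By (6) and Theorem 1, the Newton steps from $z$ have lengths at most $(\frac56)^kq(z)/(2N\beta)$ for $k=0,1,\dots$. Their limit has zero gradient, so

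$$\|z-z^*\|\le\frac{3q(z)}{N\beta}=\frac{12\rho(z)}{\lambda(z)}.\tag{10}$$

The Newton iterates started in the ball therefore converge to $z^*$. By (9) and (10), every step taken from within the ball satisfies

$$\|z^+-z^*\|\le\frac{3}{N\beta\delta^2}\|z-z^*\|^2.$$

This recovers the local convergence theorem (Theorem 3) of the PSN paper.

By (10) and the bound $\lambda\ge\tilde\lambda/2$ from Appendix C, a Sinkhorn iterate with $\rho\le\tilde\lambda\delta/24$ lies in the ball. Lemma 2 thus gives the same order for Stage 1. On entry to the ball, (9) gives $\rho/\rho_{th}\le\delta X$, so Stage 2 takes $\mathcal O(\ln\ln(\delta X))$ steps. The bound of Theorem 3 in terms of $X$ therefore holds for this switching rule as well.

**Keeping the line search.** Suppose that $q\le1$, and let $\nu=-g\cdot d=d^\top\hat Hd\ge\lambda\|d\|^2/2$. By Lemma 3,

$$|d^\top Hd-\nu|\le\beta G_n\rho\|d\|^2\le q\nu/2.$$

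The first inequality of (7), and $t(e^t-1)\ge e^{-|t|}t^2$, now give

$$f(z+d)-f(z)=-\nu+\frac1\beta\sum_{i,j}R_{ij}\le-\Big[1-\tfrac12e^{q/4}\big(1+\tfrac q2\big)\Big]\nu,$$

$$g^+\cdot d=-\nu+\frac1\beta\sum_{i,j}P_{ij}t_{ij}(e^{t_{ij}}-1)\ge-\Big[1-e^{-q/4}\big(1-\tfrac q2\big)\Big]\nu.$$

For $q\le1$, the first bracket exceeds $\frac1{30}$ and the second is below $\frac23$. The unit step therefore satisfies (2) and the curvature condition $g^+\cdot d\ge c_2\,g\cdot d$ whenever $c_1\le\frac1{30}$ and $c_2\ge\frac23$. This includes the customary values $10^{-4}$ and $0.9$.

As $q\to0$, the brackets tend to $\frac12$ and $0$. Any fixed $0<c_1<\frac12$ and $c_1<c_2<1$ are thus covered by lowering the switching tolerance by a factor that depends only on $c_1$ and $c_2$. This changes only the implied constant in (4).
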